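# What the Model Output Is Worth: The Optimal Complexity of Pseudo-Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward pass produces a vector of model outputs, and zeroth-order (ZO) training reduces it to one number, the loss. Pseudo-zeroth-order (PseuZO) methods keep the vector and reuse it to estimate the Jacobian, but their known rate can also be attained from loss values alone. We determine when the outputs help and by how much.

Consider $\min_x g(h(x))$, where $g$ is a known convex Lipschitz loss and $h:\mathbb R^d\to\mathbb R^m$ is a black-box model. Let the curvature of $h$ be bounded by a known matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the first seven being comparable. Let $\Gamma\ge\lambda_1$ bound the trace of the Gauss–Newton matrix and $\Delta$ the initial gap. Up to logarithmic factors, the optimal number of forward passes for reaching $\epsilon$-stationarity is

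$$\frac{\Delta}{\epsilon^2}\sum_{i\le d}\lambda_i+\min\Big\{\frac{\Gamma\Delta}{\epsilon^2},\ \ m+\frac{\Delta}{\epsilon^2}\sum_{i\le m}\sqrt{\lambda_1\lambda_i}\Big\}.$$

From loss values alone it is $(\Gamma+\sum_i\lambda_i)\Delta/\epsilon^2$ whenever $\Gamma\le m\lambda_1$. The lower bounds hold for all adaptive randomized algorithms with exact replies. For rapidly decaying spectra and $\Gamma=m\lambda_1$, observing the outputs reduces the complexity from $mT$ to $m+T$, where $T=\lambda_1\Delta/\epsilon^2$.

## 1 Introduction

Zeroth-order optimization replaces gradients with function evaluations [3]. It allows large models to be fine-tuned with little more memory than inference needs [2]. Its cost is governed by the trace of the Hessian, which can be much smaller than the dimension suggests [2, 4].

A training objective has the form

$$F(x)=g(h(x)),\tag{1}$$

where $h$ collects the model outputs and $g$ is an explicit loss. Writing $J$ for the Jacobian of $h$, its Hessian is

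$$\nabla^2F=\underbrace{\textstyle\sum_i(\nabla g)_i\,\nabla^2h_i}_{\text{model curvature}}+\underbrace{J^\top\nabla^2g\,J}_{\text{Gauss–Newton term}}.$$

The standard ZO rate pays for both terms.

Yue, Yang, Xiao and Lin [1] proposed to observe $h(x)$ itself. Their PseuZO method averages past Jacobian probes and multiplies the average by the exact gradient of $g$. They report faster training, and they observe that the bias from old probes involves only the model curvature. Their convergence theorem, however, restricts the averaging weight so that old probes contribute only $O(\epsilon)$ to the gradient estimate. The rate still contains the full Hessian trace. This leaves open whether outputs can improve the rate at all.

We answer this question for full-batch objectives. Our contributions are as follows.

1. **An algorithm whose cost is free of the Gauss–Newton term.** It refreshes Jacobian probes at rates set by the model curvature. Its cost has no explicit dependence on $d$, on the size or conditioning of $J$, or on the smoothness of $g$.
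2. **A matching lower bound.** The better of this algorithm and the ordinary two-point method is optimal up to logarithmic factors, for every spectrum with $\lambda_7\asymp\lambda_1$.
3. **A separation from every loss-only method.** We determine the loss-only complexity for $\Gamma\le m\lambda_1$. Outputs can reduce the coefficient of $\epsilon^{-2}$ by a factor of nearly $m$.
4. **A variant for unknown curvature.** The separation persists for small $\epsilon$ when only the largest curvature is known.

## 2 Related work

**Zeroth-order optimization.** Effective-dimension rates appear in [2, 4], and fixed matrix bounds on curvature are used in [5, 6]. For scalar $L$-smooth objectives with $T=L\Delta/\epsilon^2$, Xia and Yuan [7] prove an $\Omega(dT)$ exact-value lower bound when $d\gtrsim T\log T$. Peng, Tang and Jia [6] prove $\Omega(ET)$ under a trace bound $EL$ when $ET\le d$. The first term of our rate is of this scalar type. Our subject is the second term and its dependence on the oracle.

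**Derivative-free composite optimization.** Building models of $h$ is classical [11, 12], with evaluation bounds of order $d\epsilon^{-2}$ [13]. Random-subspace Gauss–Newton methods are studied in [14]. For affine $h$, a total of $d+1$ output queries determines the problem, so the value lower bounds for quadratics in [8] already imply a gap in that one-time cost. We know of no earlier tight bound for the output oracle in terms of the curvature spectrum, and no earlier separation in the coefficient of $\epsilon^{-2}$.

**Tools.** Reusing old derivatives is the principle of lazy Hessian methods [16], and square roots of curvatures appear in accelerated convex methods [4, 17]. Our lower bound starts from the seven-dimensional hard family of Zhou, Liu and Suzuki [9]; see also [10]. We hide its spline coefficients using soft covering [18], in the high-probability form of Cuff [19]. The volume argument of Appendix C is familiar from greedy reduced bases [20].

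## 3 Pseudo-zeroth-order complexity framework

### 3.1 Loss and output oracles

Let $h:\mathbb R^d\to\mathbb R^m$ be continuously differentiable, with $m\le d$ and $d\ge7$. On a finite training set, $h$ stacks the outputs on all samples. Write $\|u\|_M^2=u^\top Mu$. Matrix norms are operator norms unless marked otherwise, and $c,C$ denote positive absolute constants.

**Assumption 1 (Loss).** The function $g$ is convex and 1-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

Any other Lipschitz constant can be absorbed into $h$. Cross-entropy, hinge losses and norms are covered.

**Assumption 2 (Model curvature).** For a matrix $M\succeq0$ with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d$,

$$\|(J(x)-J(x'))u\|\le\|x-x'\|_M\|u\|_M\qquad\text{for all }x,x',u.$$

**Assumption 3 (Gauss–Newton trace).** The function $g$ is differentiable, and for some $N\succeq0$ and all $x,y,z$,

$$g(y+z)\le g(y)+\langle\nabla g(y),z\rangle+\tfrac12\|z\|_N^2,\qquad \operatorname{tr}\big(J(x)^\top NJ(x)\big)\le\Gamma.$$

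We allow $\Gamma\in[L,\infty]$, where $\Gamma=\infty$ means that Assumption 3 is dropped. Set

$$D=\Delta/\epsilon^2,\qquad T=LD,\qquad\tau=\operatorname{tr}M,\qquad\Sigma_j=\sum_{i\le j}\sqrt{L\lambda_i},$$

and assume $T\ge100$.

We use the usual notion of near-stationarity for composite problems [15]. A point is an **$\epsilon$-solution** if it lies within distance $\epsilon/L$ of some $\hat x$ with $\operatorname{dist}(0,\partial F(\hat x))\le\epsilon$, where $\partial F=J^\top\partial g(h)$.

A **loss query** at $x$ returns $F(x)$, and an **output query** returns $h(x)$. Algorithms know $g,x_0,M,\Gamma,\Delta,\epsilon$, and only queries are counted. Let $Q_{\rm loss}$ and $Q_{\rm out}$ be the smallest query budgets with which a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance. Since $g$ is known, $Q_{\rm out}\le Q_{\rm loss}$.

### 3.2 Multirate PseuZO algorithm

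Use coordinates in which $M$ is diagonal. Rescale $x$, $h$ and $g$ so that $L=1$ and $\epsilon=68$, keeping $g$ 1-Lipschitz. Then $\Delta=68^2T$. The algorithm combines three ideas.

- **Multirate refresh.** A unit step changes column $i$ of $J$ by at most $\sqrt{\lambda_i}$. That column can be reused for about $1/\sqrt{\lambda_i}$ steps.
- **Sketching.** The slowly changing columns form a matrix of rank at most $m$. One Gaussian sketch $U$ represents them for a whole epoch.
- **Tangential steps.** After a displacement $Uw$, the Jacobian depends on $U$. We show that this dependence matters only in the direction $w$. We therefore start with a long $w$ in the kernel of the sketched Jacobian, and afterwards move only orthogonally to $w$.

For a small constant $c$ and a large constant $C$, define

$$\vartheta=\frac{c}{\sqrt{\log 2m}},\qquad n=\max\Big\{1,\Big\lfloor\min\Big\{m,T,\frac{\vartheta}{\sqrt{\lambda_m}}\Big\}\Big\rfloor\Big\},$$

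$$r=\#\{i:\sqrt{\lambda_i}>\vartheta/n\},\qquad k=\lceil C(m+r+n\tau+\log T)\rceil.$$

The first $r$ coordinates are the *head* and the others are the *tail*. For $i\le r$, let $n_i$ be the largest power of two not exceeding $\max\{1,\vartheta/\sqrt{\lambda_i}\}$. Then $n_i\le n$.

To *measure* $J(y)u$ is to compute $(h(y+\mu u)-h(y))/\mu$, which has error at most $\mu\|u\|^2/2$. We take $\mu$ so small that the measurement errors in each of the matrices $A$ and $B$ below have Frobenius norm at most $1/(10n)$.

**Algorithm 1: Multirate PseuZO**

Set $\bar x=x_0$, and repeat the following epoch at most $\lfloor\Delta/n\rfloor+1$ times.

1. Draw $U\in\mathbb R^{d\times k}$ with zero head rows and independent $\mathcal N(0,1/k)$ tail entries. Measure $A\approx J(\bar x)U$.
2. Choose $w_0\in\ker A$ with $\|w_0\|=10n$, and set $t_0=0$.
3. For $s=0,\dots,n-1$, with $y_s=\bar x+t_s+Uw_s$:
   - Query $h(y_s)$. For each $i\le r$ with $n_i\mid s$, replace column $i$ of $B$ by a measurement of $J(y_s)e_i$.
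   - Minimize $g(h(y_s)+B\dot t+A\dot w)$ over head vectors $\|\dot t\|\le1$ and vectors $\dot w\perp w_s$ with $\|\dot w\|\le5$.
   - If the minimum exceeds $F(y_s)-15$, **return** $y_s$. Otherwise set $t_{s+1}=t_s+\dot t$ and $w_{s+1}=w_s+\dot w$.
4. Set $\bar x\leftarrow\bar x+t_n+Uw_n$.

The subproblem is convex and needs no queries. As in [1, 2], the matrix $U$ can be regenerated from a seed. The stored probes are $r+k$ output differences.

### 3.3 Optimal complexity

**Theorem 4 (Informal).** *Under Assumptions 1–3, if $\lambda_7\ge cL$, then up to logarithmic factors*

$$Q_{\rm out}\asymp\tau D+\min\{\Gamma D,\ m+\Sigma_mD\}.$$

*If also $\Gamma\le mL$, then $Q_{\rm loss}\asymp(\tau+\Gamma)D$.*

The formal statement and its proof are in Appendices A and B.

**Remark 5.** Some condition on the leading eigenvalues is necessary, because the exponent of $1/\epsilon$ is below two in dimension at most five [10]. For finite $\Gamma$, the theorem also holds for the criterion $\|\nabla F(x)\|\le\epsilon$ used in [1], with an additional logarithmic factor (Appendix D).

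**Remark 6 (Idea of the lower bound).** We take a hard function $V(t)$ of seven variables and write it, up to a small error, as $\min_w\Phi(t,w)$. Each spline coefficient of $V$ is stored as the correlation between a hidden unit vector and its nearest word in a public codebook. Minimizing over $w$ recovers this correlation. An evaluation of $\Phi$ gives only one linear measurement of each nearby hidden vector, and in dimension $p$ the first $cp/\log p$ measurements reveal almost nothing about the correlation. Three ways of writing $\Phi$ as $g\circ h$ then give the three bounds we need.

### 3.4 Unknown curvature

Algorithm 1 uses $M$. The rapidly changing directions can instead be learned from failed steps.

**Theorem 7.** *Under Assumptions 1 and 2, a deterministic algorithm that knows only $g,x_0,L,\epsilon$ finds an $\epsilon$-solution with $O\big((d^2+\Sigma_dD)\log^2d\big)$ output queries.*

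The proof is in Appendix C.

## 4 Comparison of the two oracles

For $\Gamma\le mL$, Theorem 4 shows that outputs help exactly when $\Gamma$ dominates $\tau+\Sigma_m+m/D$, up to logarithms. Table 1 gives examples.

| Spectrum of $M$ | $\tau/L$ | $\Sigma_m/L$ | $Q_{\rm loss}$ | $Q_{\rm out}$ |
|---|---|---|---|---|
| $Li^{-a}$, fixed $a\ge2$ | $1$ | $1$ | $mT$ | $m+T$ |
| $Li^{-a}$, $1\le a<2$ | $1$ | $m^{1-a/2}$ | $mT$ | $m+m^{1-a/2}T$ |
| $L$ seven times, $\alpha L/m$ up to index $m$, then $0$ | $\alpha$ | $\sqrt{\alpha m}$ | $mT$ | $m+\sqrt{\alpha m}\,T$ |
| $L$ throughout | $d$ | $m$ | $dT$ | $dT$ |

Table 1: Optimal complexities at $\Gamma=mL$, up to logarithmic factors. In the third row, $1\le\alpha\le m$ and $m\ge14$. For larger $\Gamma$, the last column is unchanged and the loss column remains a lower bound.

In the first row, after a one-time cost of $m$, the number of forward passes matches the iteration count of an exact-Jacobian method [15] up to logarithms. Theorem 7 attains this without knowing $M$ once $T\ge d^2$. The third row shows a limit: a small model-curvature trace alone does not remove the dependence on $m$.

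## 5 Conclusion

Model outputs improve the optimal rate of forward-only optimization. They cap the price of the Gauss–Newton term at $m+\Sigma_m\Delta/\epsilon^2$, and reusing Jacobian probes attains this cap.

The results have four limitations. They concern full-batch queries, so they do not address the sampling-noise term in [1]. The lower bounds use a worst-case convex loss, and a particular loss such as cross-entropy may be easier. The algorithm without explicit dependence on $d$ needs to know $M$. Finally, we do not determine $Q_{\rm loss}$ for $\Gamma\gg mL$.

## A Formal statement of Theorem 4 and proof of the upper bounds

**Theorem 8 (Formal version of Theorem 4).** *Let $d\ge7$, $1\le m\le d$, $T\ge100$ and $\Gamma\in[L,\infty]$. Put $\mathcal R=\tau D+\min\{\Gamma D,\,m+\Sigma_mD\}$ and $\kappa=\lambda_7/L$. Then*

$$\frac{c\kappa\,\mathcal R}{\log^6(dT)}\le Q_{\rm out}\le C\mathcal R\log(mT),$$

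$$\frac{c\kappa\,(\tau+\min\{\Gamma,mL\})D}{\log^6(dT)}\le Q_{\rm loss}\le C(\tau+\Gamma)D.$$

Integrating Assumption 2 and using the Lipschitz property of $g$ gives

$$|F(x+u)-g(h(x)+J(x)u)|\le\tfrac12\|u\|_M^2.\tag{2}$$

### A.1 The two-point method

This part is the standard argument [3]. Let $\Gamma<\infty$. By (2),

$$-\tfrac12\|u\|_M^2\le F(x+u)-F(x)-\langle\nabla F(x),u\rangle\le\tfrac12u^\top H_xu,$$

where $H_x=M+J(x)^\top NJ(x)$ has trace at most $\tau+\Gamma$. For $\xi\sim\mathcal N(0,I)$ we have $\mathbb E\langle v,\xi\rangle^2\xi^\top H_x\xi\le3(\tau+\Gamma)\|v\|^2$. Consider the step

$$x^+=x-\eta\,\frac{F(x+\mu\xi)-F(x)}{\mu}\,\xi,\qquad\eta=\frac1{12(\tau+\Gamma)}.$$

The difference quotient has error at most $\mu\,\xi^\top H_x\xi/2$. By Young's inequality, $\mathbb EF(x^+)\le F(x)-\frac\eta4\|\nabla F(x)\|^2+o(1)$ as $\mu\to0$, uniformly in $x$. Summing and applying Markov's inequality, a random one of $C(\tau+\Gamma)D$ iterates has $\|\nabla F\|\le\epsilon$ with probability at least $2/3$. Hence $Q_{\rm out}\le Q_{\rm loss}\le C(\tau+\Gamma)D$.

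It remains to show that Algorithm 1 succeeds with $O(m+(\tau+\Sigma_m)D\log(mT))$ queries. We use the units of Section 3.2.

### A.2 Two lemmas

Define $\Psi(x)=F(x)-\min_{\|u\|\le1}g(h(x)+J(x)u)$. By convexity,

$$g(h(x)+J(x)u)\ge F(x)-\Psi(x)\max\{1,\|u\|\}.\tag{3}$$

**Lemma 9.** *If $\Psi(x)\le17$, then $x$ is an $\epsilon$-solution.*

*Proof.* Let $\hat x$ minimize $F(y)+\|y-x\|^2$, and put $\rho=\|\hat x-x\|$. By (2) and (3), $\rho^2/2\le17\max\{1,\rho\}$, so $\rho\le34$. The vector $2(x-\hat x)$ lies in $\partial F(\hat x)$ and has norm at most $68$. ∎

We use two standard Gaussian bounds [21, 22]. Let $G$ have $k\ge m$ columns and independent $\mathcal N(0,1/k)$ entries, and let $Z$ be fixed. Each of the following holds with probability at least $1-2e^{-k\beta^2/2}$:

- $\|ZG\|\le\|Z\|_F/\sqrt k+(1+\beta)\|Z\|$.
- If $Z$ has at most $m$ rows and they are orthonormal, the singular values of $ZG$ are within $\sqrt{m/k}+\beta$ of $1$.

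Let $P_w^\perp$ be the projection onto $w^\perp$, and write $\bar J=J(\bar x)$.

**Lemma 10.** *Given $\bar x$, the following hold with probability at least $1-Ce^{-ck}$.*

1. *$\|M^{1/2}U\|\le1/(100\sqrt n)$.*
2. *For every tail vector $u$ there is $v$ with $\bar JUv=\bar Ju$ and $\|v\|\le2\|u\|$.*
3. *For all head vectors $\|t\|\le n$ and all $w$ with $5n\le\|w\|\le15n$,*
$$\|(J(\bar x+t+Uw)-\bar J)UP_w^\perp\|\le1.$$

*Proof.* Tail eigenvalues are at most $\vartheta^2/n^2$. The first Gaussian bound gives $\|M^{1/2}U\|\le\sqrt{\tau/k}+2\vartheta/n$, which proves (1). For (2), apply the second bound to an orthonormal basis of the row space of the tail part of $\bar J$.

For (3), first fix $(t,w)$. Let $y=\bar x+t+Uw$, and let $Z$ be the tail part of $J(y)-\bar J$. The matrix $Z$ is a function of $Uw$, which is independent of $UP_w^\perp$. Since $\|Z\|_F\le\sqrt m\|Z\|$, conditioning on $Uw$ gives

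$$\|ZUP_w^\perp\|\le(2+\beta)\|Z\|$$

with probability at least $1-2e^{-k\beta^2/2}$.

The admissible pairs $(t,w)$ have a 1-net of size at most $(Cn)^{2k}$. With $\beta=C\sqrt{\log2n}$, the inequality holds on the whole net with probability at least $1-e^{-k}$. Under (1) we have $\|y-\bar x\|_M\le2n$, so $\|Z\|\le2\vartheta$. Since $n\le m$, the norm in (3) is at most $1/2$ on the net.

Finally, moving $(t,w)$ by at most $1$ changes $J(y)U$ by at most $2/100$ and $P_w^\perp$ by at most $1/(5n)$. Also $\|(J(y)-\bar J)U\|\le2n/100$. These bounds give (3) everywhere. ∎

### A.3 Analysis of Algorithm 1

There are $O(T/n)$ epochs and $k\ge C\log T$. So Lemma 10 holds in every epoch with probability at least $0.9$, and we assume this event.

Within an epoch, $\|t_s\|\le n$ and $\|w_s-w_0\|\le5n$. Hence Lemma 10(3) applies at every iterate, and the angle between $w_s$ and $w_0$ is at most $30^\circ$. Every feasible step satisfies $\|\dot t+U\dot w\|_M^2\le2$.

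**Accuracy of the stored probes.** Group the head columns by period. Columns of period $1$ are fresh. Columns of period $q>1$ were measured together fewer than $q$ steps ago, and they have $\sqrt{\lambda_i}\le\vartheta/q$. This block has therefore drifted by at most $2\vartheta$ in operator norm. The total drift is at most $2\vartheta\sqrt{\log_2n}\le1/2$. Including measurement errors,

$$\|(B-J(y_s))\dot t\|\le\|\dot t\|,\qquad\|(A-J(y_s)U)\dot w\|\le2\|\dot w\|\tag{4}$$

for all head vectors $\dot t$ and all $\dot w\perp w_s$.

**Descent.** By (2) and (4), an accepted step decreases $F$ by at least $15-1-10-1=3$. Since $Aw_0=0$, the initial move from $\bar x$ to $y_0$ increases $F$ by at most

$$\|(\bar JU-A)w_0\|+\tfrac12\|Uw_0\|_M^2\le1+n/200\le2n.$$

A completed epoch thus decreases $F$ by at least $n$, so the algorithm returns within its epoch limit.

**Correctness.** Suppose it returns $y_s$. Split any $\|u\|\le1$ into a head part $\dot t$ and a tail part $u'$. Take $v$ from Lemma 10(2) for $u'$, and set

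$$\dot w=v-\frac{\langle v,w_s\rangle}{\langle w_0,w_s\rangle}\,w_0.$$

Then $\dot w\perp w_s$, $\|\dot w\|\le2(1+2/\sqrt3)<5$ and $A\dot w=Av$. Moreover,

$$\|B\dot t+A\dot w-J(y_s)u\|\le1+\|(A-\bar JU)v\|+\|(\bar J-J(y_s))u'\|\le1+\tfrac15+2\vartheta\le2.$$

The stopping rule gives $\Psi(y_s)\le17$, and Lemma 9 applies.

**Query count.** An epoch uses $1+k+n+\sum_{i\le r}\lceil n/n_i\rceil$ queries. Both $r$ and the last sum are at most $4n\vartheta^{-1}\sum_{i\le r}\sqrt{\lambda_i}$.

If $r>m$, then $n=1$, so $\sqrt{\lambda_i}\le\lambda_i/\vartheta$ on the head. In all cases, $\sum_{i\le r}\sqrt{\lambda_i}\le\Sigma_m+\tau/\vartheta$. The total number of queries is therefore

$$O\big(mT/n+(\tau+\Sigma_m)T\log(mT)\big).$$

Finally, $mT/n\le2(T+m+Tm\sqrt{\lambda_m}/\vartheta)$ and $m\sqrt{\lambda_m}\le\Sigma_m$. This proves the upper bounds in Theorem 8. ∎

## B Proof of the lower bounds

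We return to the original units and keep $M$ diagonal. Instances ignore unused coordinates, and unused outputs are zero.

**Proposition 11.** *Let $1\le j\le d$ and $0<\theta\le\lambda_7$. The quantity $c\,j\theta D/\log^5(dT)$ is a lower bound on*

- *(a) $Q_{\rm out}$, if $\theta\le\lambda_j$;*
- *(b) $Q_{\rm out}$, if $j\le m$, $j\theta\le\Gamma$ and $\theta^2\le\lambda_7\lambda_j$;*
- *(c) $Q_{\rm loss}$, if $j\le m$ and $j\theta\le\Gamma$.*

Both constructions below use a smooth Huber function. Fix a smooth, concave, nondecreasing $\phi$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put

$$H_R(w)=R^2\int_0^{\|w\|/R}\phi.$$

This function is convex and radial, and it equals $\|w\|^2/2$ for $\|w\|\le R$. In every dimension,

$$\|\nabla H_R\|\le2R,\qquad0\preceq\nabla^2H_R\preceq I,\qquad\|\nabla^3H_R\|\le C/R.\tag{5}$$

### B.1 One hidden vector

The next lemma covers low accuracy and the additive term $m$. It adapts the unknown-center quadratic used in [6].

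**Lemma 12.** *We have $Q_{\rm out}\ge c\min\{m,\Gamma D\}$, and $Q_{\rm out}\ge cj\min\{1,\lambda_jD\}$ for every $j$.*

*Proof.* Let $0<\theta\le1/D$ and $R=4\epsilon/\theta$. Draw $a\in\mathbb R^j$ uniformly with $\|a\|=2\epsilon$, and put

$$q(x)=\theta H_R(x)-\langle a,x\rangle.$$

Let $\varrho(z)=z$ for $z\ge-\Delta/2$. Let $\varrho'$ decrease linearly to $0$ as $z$ decreases to $-3\Delta/2$, and vanish below that point. Then $\varrho$ is convex, $1/\Delta$-smooth and at least $-\Delta$. Take $F=\varrho\circ q$ and $x_0=0$.

If $\|\nabla F(\hat x)\|\le\epsilon$, then $q(\hat x)\le-\Delta/2$. Indeed, otherwise $\|\nabla q(\hat x)\|\le\epsilon$. This forces $\|\hat x\|<R$ and $q(\hat x)\le-3\epsilon^2/(2\theta)<-\Delta$, a contradiction.

Since $q$ is $10\epsilon$-Lipschitz and $T\ge100$, every $\epsilon$-solution $x$ has $q(x)\le-\Delta/4$. Minimizing $q$ along the ray through $x$ then gives $\langle a,x/\|x\|\rangle^2\ge\theta\Delta/2$.

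Suppose each of $Q$ queries reveals one linear measurement of $a$. Count the output as one more query and orthonormalize. By rotational invariance, each resulting coordinate of $a$ has second moment $4\epsilon^2/j$. Markov's inequality gives $Q+1\ge j\theta D/12$.

We realize $F$ in two ways, each revealing one measurement per query.

- Take $h=q$, $g=\varrho$ and $\theta=\min\{\lambda_j,1/D\}$. The Gauss–Newton trace is at most $100/D\le L$.
- Take $\theta=1/D$, $h(x)=(-2\langle a,x\rangle,\,16\epsilon x)$ and $g(y_0,y)=\varrho\big(y_0/2+\theta H_R(y/(16\epsilon))\big)$. Here $h$ is linear, and $g$ is convex, 1-Lipschitz and $2/\Delta$-smooth. The Gauss–Newton trace is at most $Cj/D$, so we may take $j=\lfloor c\min\{m,\Gamma D\}\rfloor$.

Also $Q_{\rm out}\ge1$, because in the first realization with $j=1$ the two choices of $a$ have disjoint solution sets. Both claims follow. ∎

### B.2 Hiding a number in a unit vector

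Let $\mathcal C$ be a finite set of unit vectors in $\mathbb R^p$. Call a unit vector $a$ **$\sigma$-planted** if $\langle v,a\rangle=\sigma$ for one $v\in\mathcal C$ and $\langle v',a\rangle\le1/3$ for all other $v'\in\mathcal C$.

**Lemma 13.** *Let $p\ge C$ and $k=\lfloor cp/\log p\rfloor$. There is a set $\mathcal C$ such that for every $\sigma\in[1/2,1/\sqrt2]$ there are a distribution $\mathcal D_\sigma$ on $\sigma$-planted vectors and a sampling rule $\mathsf K_\sigma$ with the following property. For any adaptive strategy making $k$ exact linear measurements, the laws of (transcript, $a$) in the two experiments below are within total variation distance $e^{-cp}$.*

- *Real: draw $a\sim\mathcal D_\sigma$ and answer using $a$.*
- *Simulated: answer using a uniform unit vector, then draw $a$ from $\mathsf K_\sigma$ given the transcript.*

The simulated answers do not depend on $\sigma$.

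*Proof.* We may assume that the strategy is deterministic and its directions are orthonormal. When the answers are $y\in\mathbb R^k$, let $W(y)\in\mathbb R^{p\times k}$ collect the directions.

**Densities.** For a unit vector $v$, let $a=\sigma v+\sqrt{1-\sigma^2}\,u$, where $u$ is a uniform unit vector in $v^\perp$. Fix $W$ with orthonormal columns, and suppose $z=W^\top v$ has $\|z\|<1$. Then $W^\top a$ has density

$$\pi_\sigma(y|z)=\frac{c_{p,k}}{(1-\sigma^2)^{k/2}\sqrt{1-\|z\|^2}}\left(1-\frac{(y-\sigma z)^\top(I-zz^\top)^{-1}(y-\sigma z)}{1-\sigma^2}\right)_+^{(p-k-3)/2},$$

where the normalizing constant satisfies $c_{p,k}\le p^{k/2}$. This is an affine image of the density of $k$ coordinates of a uniform unit vector in $\mathbb R^{p-1}$.

For an adaptive strategy, the answers have density $\pi_\sigma(y|W(y)^\top v)$ on the set where $\|W(y)^\top v\|<1$. Indeed, by induction, given any initial answers, $a$ is uniform on the sphere that they cut out. The conditional density of the next answer is then the same as for fixed directions, and the product of these densities is the stated one. By the same argument, the answers of a uniform unit vector have a density $\pi_0$ that does not depend on the strategy.

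Put $\tilde\pi_\sigma(y|z)=\min\{1,(2-4\|z\|)_+\}\,\pi_\sigma(y|z)$. It vanishes when $\|z\|\ge1/2$ or $\|y\|>1$. By the formula, its supremum and its Lipschitz constant in $(\sigma,y,z)$ are at most $Cp(2p)^{k/2}$.

If $v$ is uniform, then so is $a$. Hence $\bar\pi_\sigma(y)=\mathbb E_v\tilde\pi_\sigma(y|W^\top v)$ does not depend on $W$ and is at most $\pi_0$ almost everywhere. Its integral is at least $\Pr(\|W^\top v\|\le1/4)\ge1-e^{-cp}$.

**The codebook.** Let $\mathcal C$ consist of $n_0=\lceil e^{p/200}\rceil$ independent uniform unit vectors. Choose the constant in $k$ so that $Cp(2p)^{k/2}\le n_0^{1/8}$.

For fixed $(\sigma,y,W)$, consider the average of $\tilde\pi_\sigma(y|W^\top v)$ over $v\in\mathcal C$. By Hoeffding's inequality, it differs from $\bar\pi_\sigma(y)$ by more than $n_0^{-1/8}$ with probability at most $2e^{-2\sqrt{n_0}}$. An $n_0^{-1/4}$-net of the triples has size $e^{O(p^3)}$. So, with probability tending to one, the difference is at most $Cn_0^{-1/8}$ for **all** triples.

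By the spherical cap bound, all pairwise inner products in $\mathcal C$ are at most $1/6$, except with probability $n_0^2e^{-p/72}$. Fix a codebook with both properties. Unit balls have volume at most $6$ in every dimension, so every strategy satisfies

$$\int|\hat\pi-\pi_0|\le e^{-cp},\qquad\text{where}\quad\hat\pi(y)=\frac1{n_0}\sum_{v\in\mathcal C}\tilde\pi_\sigma\big(y|W(y)^\top v\big).\tag{6}$$

**The experiments.** Given $(W,y)$, let $\mathsf K_\sigma$ choose $v\in\mathcal C$ with probability proportional to $\tilde\pi_\sigma(y|W^\top v)$. It then draws $a$ uniformly from

$$\{a:\ \|a\|=1,\ \langle v,a\rangle=\sigma,\ W^\top a=y\}.$$

If all weights vanish, it returns any unit vector.

Let $\mathcal D'_\sigma$ be the law of $\sigma v+\sqrt{1-\sigma^2}\,u$ with $v$ uniform in $\mathcal C$. The real experiment with $\mathcal D'_\sigma$ dominates the measure $\hat\pi(y)\,dy\,\mathsf K_\sigma(da)$. The simulated experiment has law $\pi_0(y)\,dy\,\mathsf K_\sigma(da)$. By (6), they are within $2e^{-cp}$.

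A sample from $\mathcal D'_\sigma$ is planted unless $\langle v',u\rangle>1/6$ for some $v'$. This has probability at most $n_0e^{-(p-1)/72}$. Let $\mathcal D_\sigma$ be $\mathcal D'_\sigma$ conditioned on being planted, and decrease $c$. ∎

### B.3 The lifted function

We use the following result.

**Theorem 14 (Zhou, Liu and Suzuki [9]).** *There is an absolute constant $\delta>0$ such that for every $S\ge C$ there is a family $\mathcal V_S$ of $C^2$ functions on $\mathbb R^7$ with these properties.*

1. *Every member has $\|\nabla^2V\|\le C$ and $V(0)-\inf V\le3S$.*
2. *Any two members differ by at most $5S$ everywhere.*
3. *A randomized algorithm that finds a point with $\|\nabla V\|\le\delta$ with probability at least $1/2$ on every member needs at least $cS$ value-and-gradient queries.*

Items 1 and 3 are their Lemma 5 and the proof of their Theorem 7, with $d=7$ and $\beta=1$. Item 2 follows from their definitions (2)–(4). In their notation, $V=B_S-\Pi-A(1-Z/A)_+^3$, where $B_S$ is common to all members, $\Pi\ge0$ and $A,Z>0$. Moreover,

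$$A+\Pi=S+2t+2p_S(-t)-2p_S(t-S),\qquad u_+-\sqrt S\le p_S(u)\le u_+.$$

Hence $0\le B_S-V\le5S$.

Let $C\le S\le T$. Fix a known member $V^\circ$, and for the unknown member $V$ write $E=V-V^\circ$.

**Spline expansion.** Let $\mathsf B$ be the tensor product on $\mathbb R^7$ of the centered quintic B-spline. It is supported in $[-3,3]^7$, and its integer translates sum to one and reproduce affine functions. The univariate spline is positive and $C^4$ on $(-3,3)$, and it equals $(3-|z|)^5/120$ near the ends. Thus $\chi=\sqrt{\mathsf B}$ is $C^2$. We also have the refinement identity

$$\mathsf B(t/2)=\sum_{i\in\mathbb Z^7}\gamma_i\mathsf B(t-i),$$

where $\gamma$ is the tensor power of the centered mask $(1,6,15,20,15,6,1)/32$.

Let $r_\ell=2^\ell r_0$ and $E_\ell(t)=\sum_iE(r_\ell i)\,\mathsf B(t/r_\ell-i)$. Subtracting the affine Taylor polynomial at $t$ shows that $|E_0-E|\le Cr_0^2$ and $\|\nabla E_0-\nabla E\|\le Cr_0$. Fix the constant $r_0$ so that the last bound is at most $\delta/4$.

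Take $K=\lceil C\log T\rceil$, so that $r_{K-1}^2\ge S$. Telescoping gives

$$E_0(t)=\sum_{\ell<K}\sum_ic_{\ell,i}\,\mathsf B(t/r_\ell-i),$$

where $c_{K-1,i}=E(r_{K-1}i)$ and

$$c_{\ell,i}=E(r_\ell i)-\sum_{i'}\gamma_{i-2i'}E(2r_\ell i')\qquad(\ell<K-1).$$

The weights $\gamma_{i-2i'}$ sum to one, and under them $2i'$ has mean $i$. Taylor's theorem, together with item 2 at the top level, gives $|c_{\ell,i}|\le Cr_\ell^2$. Each coefficient is determined by $O(1)$ values of $V$.

**Encoding.** Choose a constant $C_1\ge2/r_0$ so large that

$$\sigma_{\ell,i}^2=\frac38+\frac{24\,c_{\ell,i}}{(C_1r_\ell)^2}\in\Big[\frac14,\frac12\Big].$$

Draw independent vectors $a_{\ell,i}\sim\mathcal D_{\sigma_{\ell,i}}$ in $\mathbb R^p$.

A *block* $\nu$ consists of a level $\ell$ and a residue class in $\mathbb Z^7/6\mathbb Z^7$. There are $K'=6^7K$ blocks. Define

$$\alpha_\nu(t)=C_1r_\ell\sum_{i\text{ in the class}}\chi(t/r_\ell-i)\,a_{\ell,i}.$$

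At each $t$, at most one term is nonzero. Hence

$$\|\alpha_\nu\|\le C_1r_\ell,\qquad\|\alpha_\nu'\|\le C,\qquad\|\alpha_\nu''\|\le C/r_\ell.\tag{7}$$

Let $\omega(z)=z_+^2/20$ for $z\le C_1r_{K-1}$, continued by its tangent line. Put

$$\psi(w)=\min_y\Big\{\omega\big(\max_{v\in\mathcal C}\langle v,y\rangle\big)+\tfrac12\|w-y\|^2\Big\}.$$

This Moreau envelope is convex, Lipschitz and 1-smooth, and it does not depend on $V$. For a parameter $s\ge1$, let $R_\nu=2sC_1r_\ell$ and define

$$\Phi(t,w)=V^\circ(t)+\sum_\nu\big[\psi(w_\nu)+H_{R_\nu}(w_\nu-\alpha_\nu(t))\big],\qquad w_\nu\in\mathbb R^p.\tag{8}$$

**Lemma 15.** *The function $\Phi(t,\cdot)$ has a minimizer $w^*(t)$, and $\min_w\Phi=V^\circ+E_0+\text{const}$. The initial gap at $(0,w^*(0))$ is at most $4S$. If $\|\nabla\Phi(t,w)\|\le\eta:=c/\sqrt K$, then $\|\nabla V(t)\|\le\delta/2$.*

*Proof.* Fix a block and write $\alpha_\nu(t)=\rho a$, where $\rho\ge0$ and $a$ is $\sigma$-planted at $v$. Set

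$$\zeta=\rho\sigma/12,\qquad w_\nu^*=\rho a-\zeta v,\qquad y=\rho a-2\zeta v.$$

Then $\langle v,y\rangle=10\zeta$. Every other codeword has $\langle v',y\rangle\le\rho/3+2\zeta\le10\zeta$, because $\sigma\ge1/2$.

So $\omega'(10\zeta)v=\zeta v$ is a subgradient at $y$ of the first term in the definition of $\psi$. Also $w_\nu^*-y=\rho a-w_\nu^*=\zeta v$. These are the optimality conditions for the joint convex minimization over $(w_\nu,y)$. The minimum value is

$$5\zeta^2+\zeta^2=\rho^2\sigma^2/24.$$

Summing over blocks gives

$$\sum_{\ell,i}\mathsf B(t/r_\ell-i)\big[(C_1r_\ell)^2/64+c_{\ell,i}\big]=\text{const}+E_0(t).$$

The gap is therefore at most $3S+C\le4S$.

Since $R_\nu-\zeta\ge2$, each block is 1-strongly convex within distance $2$ of $w_\nu^*$. By convexity, $\|\nabla_{w_\nu}\Phi\|\le1$ implies $\|w_\nu-w_\nu^*\|\le\|\nabla_{w_\nu}\Phi\|$. By (5) and (7),

$$\|\nabla_t\Phi(t,w)-\nabla_t\Phi(t,w^*(t))\|\le C\sqrt K\,\eta.$$

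The function $\Phi(\cdot,w^*(t))$ touches $\min_w\Phi$ from above at $t$. Thus $\nabla_t\Phi(t,w^*(t))=\nabla(V^\circ+E_0)(t)$, which is within $\delta/4$ of $\nabla V(t)$. ∎

### B.4 Three realizations

Let $p=\lfloor(j-7)/(2K')\rfloor$. Place $t$ in the first seven coordinates and $w$ among the next $j-7$. We write $\Phi=g\circ h$ in three ways. In each, $g$ is convex and does not depend on $V$ or the hidden vectors. It is 1-Lipschitz once the scale $\Lambda$ below is large enough.

**(a)** Take $s=1$, $h=\Phi$ and $g(y)=y$. By (5) and (7), Assumption 2 holds with $CK\,I$. The Gauss–Newton trace is zero.

**(b)** Let $G(w)=\sum_\nu[\psi(w_\nu)+H_{R_\nu}(w_\nu)]$ and $f=\Phi-G$. Take

$$h=(2f,\ \Lambda w),\qquad g(y_0,y)=y_0/2+G(y/\Lambda).$$

With $N=0\oplus2\Lambda^{-2}I$, the Gauss–Newton trace is at most $2j$.

Write $H=H_{R_\nu}$ and $z=w_\nu-\alpha_\nu(t)$. In direction $(\dot t,\dot w)$, block $\nu$ contributes the following to the second derivative of $f$:

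$$\big(\nabla^2H(z)-\nabla^2H(w_\nu)\big)[\dot w_\nu,\dot w_\nu]-2\nabla^2H(z)[\dot w_\nu,\alpha_\nu'\dot t]+\nabla^2H(z)[\alpha_\nu'\dot t,\alpha_\nu'\dot t]-\langle\nabla H(z),\alpha_\nu''[\dot t,\dot t]\rangle.$$

By (5) and (7), its absolute value is at most

$$C\big(s^{-1}\|\dot w_\nu\|^2+\|\dot w_\nu\|\|\dot t\|+s\|\dot t\|^2\big)\le 2C\big(s^{-1}\|\dot w_\nu\|^2+s\|\dot t\|^2\big).$$

Since $\nabla^2f$ is symmetric, Assumption 2 holds with $CK(sI_7\oplus s^{-1}I)$.

**(c)** Take $s=1$ and $\Lambda_\nu=6\sqrt{K'}R_\nu$, and set

$$h=\Big(3V^\circ(t),\ \Lambda w,\ \big(\Lambda_\nu(w_\nu-\alpha_\nu(t))\big)_\nu\Big),$$

$$g(y_0,y,y')=\frac{y_0}3+\sum_\nu\big[\psi(y_\nu/\Lambda)+H_{R_\nu}(y_\nu'/\Lambda_\nu)\big].$$

The gradient of $g$ in $y'$ has norm at most $1/3$. The model is nonlinear only in $t$, and (7) gives Assumption 2 with $CK(I_7\oplus0)$. With $N=0\oplus\Lambda^{-2}I\oplus\bigoplus_\nu\Lambda_\nu^{-2}I$, the Gauss–Newton trace is $2K'p+\sum_\nu\|\alpha_\nu'\|_F^2\le Cj$.

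Realizations (b) and (c) use at most $j$ outputs.

**Rescaling.** Replace $h(x)$ by $b_1h(x/b_2)$ and $g(y)$ by $b_1g(y/b_1)$. This preserves the Lipschitz constant of $g$. It multiplies the gap by $b_1$ and gradients by $b_1/b_2$. It multiplies both the curvature matrix and the Gauss–Newton trace by $b_1/b_2^2$. Choose

$$\frac{b_1}{b_2^2}=\frac{\theta}{CK},\qquad\frac{b_1}{b_2}=\frac\epsilon\eta,\qquad S=\frac{c\,\theta D}{K^2}.$$

Then $b_1=O(K^2\epsilon^2/\theta)$, so the gap is at most $\Delta$. In case (b), take $s=\lambda_7/\theta$, so that $\theta s=\lambda_7$ and $\theta/s\le\lambda_j$. Each realization now satisfies Assumptions 1–3 under the corresponding hypothesis of Proposition 11.

Before rescaling, an $\epsilon$-solution lies within distance $\epsilon/(Lb_2)\le\eta/(CK)$ of a point with $\|\nabla\Phi\|\le\eta$. By Lemma 15 and the smoothness of $V$, its $t$-component satisfies $\|\nabla V(t)\|\le\delta$.

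### B.5 Proof of Proposition 11

If $\theta D\le CK^3$, Lemma 12 gives the lower bound $cj\min\{1,\theta D\}$ in all three cases, which suffices. We may therefore assume $S\ge CK$.

If $j\le CK^2$, take $h=V$ and $g(y)=y$ with the same rescaling. Theorem 14 gives the lower bound $cS\ge cj\theta D/K^4$. We may therefore also assume $p\ge CK$.

Consider an algorithm with budget $Q$, and let $k$ be as in Lemma 13. We may assume $Q\le kS$, since otherwise the bound below already holds.

Each $H_R$ is radial and each hidden vector has norm one. So $\Phi(t,w)$ is determined by at most $K'$ linear measurements $\langle a_{\ell,i},w_\nu\rangle$, one per block. The same measurements determine the **whole output** in cases (a) and (b), and the **loss** in case (c).

Given value access to $V$, we simulate the algorithm as follows.

1. For the at most $K'$ hidden vectors active at $t=0$, compute $\sigma$ from $V$ and draw the vector from $\mathcal D_\sigma$. This determines the starting point.
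2. For each other hidden vector, answer its first $k$ measurements using an independent uniform unit vector.
3. After its $k$-th measurement, compute its $\sigma$ from $V$, draw it from $\mathsf K_\sigma$, and use that vector from then on.

On every run, the simulation makes at most $CK'(1+Q/k)$ queries to $V$.

Fix $V$, and compare the simulation with the real interaction. Order the vectors of step 2 by the time of their first measurement. There are at most $K'Q$ of them. In hybrid $u$, the first $u$ are simulated and the rest are real.

Hybrids $u-1$ and $u$ agree until the $u$-th vector is first measured, and at that moment it is a fresh sample. Condition on the history and on all other randomness. The remaining interaction is then an adaptive strategy for this one vector, and we may give it the vector after $k$ measurements. By Lemma 13, the two hybrids are within $e^{-cp}$.

The total distance is at most $K'kSe^{-cp}\le1/6$, because $p\ge CK$ and $S\le T$. So for every $V$, the simulation finds a point with $\|\nabla V\|\le\delta$ with probability at least $1/2$. Theorem 14 gives $CK'(1+Q/k)\ge cS$. Since $S\ge CK$,

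$$Q\ge\frac{ckS}{K}\ge\frac{c\,j\theta D}{K^4\log j}.\qquad∎$$

### B.6 Completion of the proof of Theorem 8

We may assume $\kappa>0$. For nonnegative numbers $z_1,\dots,z_n$, we have $\max_jjz_j\ge(1+\log n)^{-1}\sum_jz_j$. Apply Proposition 11 three times.

- Part (a), with $\theta=\kappa\lambda_j$ and the best $j$, gives $Q_{\rm out}\ge c\kappa\tau D/\log^6(dT)$.
- Part (b), with $\theta=\min\{\kappa\sqrt{L\lambda_j},\,\Gamma/j\}$ and the best $j\le m$, gives $Q_{\rm out}\ge c\kappa\min\{\Sigma_m,\Gamma\}D/\log^6(dT)$.
- Part (c), with $j=m$ and $\theta=\min\{\lambda_7,\Gamma/m\}$, gives $Q_{\rm loss}\ge c\kappa\min\{mL,\Gamma\}D/\log^5(dT)$.

Lemma 12 adds $Q_{\rm out}\ge c\min\{m,\Gamma D\}$. Together with $Q_{\rm loss}\ge Q_{\rm out}$, these prove both lower bounds. ∎

## C Proof of Theorem 7

Rescale so that $L=1$ and $\epsilon=68$, and put $P=\lceil\log_2d\rceil$. Maintain subspaces $X_0,\dots,X_{P-1}$, initially zero, with orthogonal projections $\Pi_\ell$. At step $s$, let $s_\ell=2^\ell\lfloor s/2^\ell\rfloor$ and $Z_\ell=J(x_{s_\ell})-J(x_{s_{\ell+1}})$. Then $J(x_s)=J(x_{s_P})+\sum_{\ell<P}Z_\ell$.

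**Algorithm.** Use the estimate

$$B=J(x_{s_P})+\sum_{\ell<P}Z_\ell\Pi_\ell.$$

Each term is measured again only when its index $s_\ell$ or its subspace changes. All matrices are measured to accuracy $1/(4dP)$.

Let $u$ minimize $g(h(x_s)+Bu)$ over $\|u\|\le1$. If $F(x_s+u)\le F(x_s)-1$, accept the step. Otherwise measure all the $Z_\ell$ in full, obtaining $\hat Z_\ell$. There are two cases.

- If $\|(I-\Pi_\ell)\hat Z_\ell^\top e\|>1/P$ for some $\ell$ and some unit vector $e$, add $\hat Z_\ell^\top e$ to $X_\ell$ and retry the step.
- Otherwise return $x_s$.

**Correctness.** On return, $\|B-J(x_s)\|\le2$. Since the step failed, (2) gives $\Psi(x_s)\le1+\frac12+4$, and Lemma 9 applies.

**Dimensions.** Put $M'=2(M+d^{-2}I)$, with decreasing eigenvalues $\lambda_i'$. Every vector $v$ added to $X_\ell$ satisfies

$$|\langle v,u\rangle|\le2^\ell\|u\|_M+\|u\|/d\le2^\ell\|u\|_{M'}\qquad\text{for all }u.$$

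Hence $v=(M')^{1/2}z$ with $\|z\|\le2^\ell$. Each added vector is more than $1/P$ from the span of its predecessors. After $q$ additions, the volume of the parallelepiped they span satisfies

$$P^{-q}\le\operatorname{vol}_q\le2^{\ell q}\prod_{i\le q}\sqrt{\lambda_i'}\le\Big(\frac{2^\ell\operatorname{tr}\big((M')^{1/2}\big)}q\Big)^q.$$

Therefore $\dim X_\ell\le CP2^\ell\Sigma_d$.

**Query count.** There are at most $\Delta=O(T)$ accepted steps. The scheduled measurements at level $\ell$ cost $O((1+T2^{-\ell})\dim X_\ell)=O(d+P\Sigma_dT)$. The full Jacobians $J(x_{s_P})$ cost $O(d+T)$. There are at most $dP+1$ failed steps, each costing $O(dP)$. The total is $O((d^2+\Sigma_dT)P^2)$. ∎

## D From near-stationarity to a small gradient

The lower bounds apply to the criterion $\|\nabla F(x)\|\le\epsilon$ because it is stronger than ours. The two-point method already meets it. The following proposition handles Algorithm 1.

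**Proposition 16.** *Let $\Gamma<\infty$. On the event of Section A.3, a further $O((m+\tau/L)\log(d\Gamma/L))$ output queries produce a point with $\|\nabla F\|\le3\epsilon$, with probability at least $0.99$.*

*Proof.* Use the units of Section 3.2. Let $x$ be the returned point, so that $\Psi(x)\le17$. Draw $U\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil C(m+\tau)\rceil$. With probability at least $0.99$, we have $\|M^{1/2}U\|\le2$, $\|U\|\le C\sqrt d$, and $\frac12\|v\|\le\|U^\top v\|\le2\|v\|$ on the row space of $J(x)$.

Let $\hat w$ minimize $\varphi(w)=F(x+Uw)+40\|w\|^2$, and put $\hat x=x+U\hat w$. We have $J(x)U\hat w=J(x)u$ for some $\|u\|\le2\|\hat w\|$. By (2) and (3), $38\|\hat w\|^2\le17\max\{1,2\|\hat w\|\}$, so $\|\hat w\|\le1$.

Let $e=\nabla g(h(\hat x))$. Optimality gives $\|U^\top J(\hat x)^\top e\|\le80$. By Assumption 2, $\|U^\top J(x)^\top e\|\le84$. Hence $\|J(x)^\top e\|\le168$ and $\|\nabla F(\hat x)\|\le170$.

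To approximate $\hat w$, start from $w=0$. Measure $J(x+Uw)U$, and let $\varphi_w$ be $\varphi$ with $h$ replaced by its measured linearization at $x+Uw$. Move to the minimizer $w^+$ of $\varphi_w$, and repeat.

For an arbitrarily small $\iota>0$, accurate measurements ensure $|\varphi_w(w')-\varphi(w')|\le\frac52\|w'-w\|^2+\iota$ for all $w'$. Strong convexity of $\varphi_w$ gives

$$40\|w^+-\hat w\|^2\le\varphi_w(\hat w)-\varphi_w(w^+)\le\tfrac52\|w-\hat w\|^2+\tfrac52\|w^+-w\|^2+2\iota.$$

It follows that $\|w^+-\hat w\|^2\le\frac14\|w-\hat w\|^2+\iota$.

By Assumptions 1–3, $\nabla F$ is $(1+\Gamma)$-Lipschitz. After $O(\log(d\Gamma))$ iterations of $k+1$ queries each, $\|\nabla F(x+Uw)\|\le171<3\epsilon$. ∎
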